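# How much cost risk can overcapacity remove? Tight bounds for generation portfolios under uncertainty in the merit order

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how far capacity beyond peak demand can reduce the variance of generation costs. Demand is deterministic, operating costs are jointly normal, and plants are dispatched in the realized merit order. Sunderkötter and Weber (2011) studied two technologies and found numerically that risk aversion makes overcapacity less attractive.

We prove that overcapacity never lowers the minimal variance with two technologies, and that it can do so with three. With $n$ technologies, the largest possible reduction, over all load curves and normal cost distributions, is a factor of order exactly $n/\ln n$. The upper bound follows from cutting each technology back to its expected output at peak demand. The matching lower bound uses one fixed load curve. It also gives systems in which a risk-neutral planner installs exactly peak demand, while a sufficiently risk-averse planner installs of order $n$ times as much.

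*Keywords: power plant investments, merit order, overcapacity, mean-variance portfolio theory, Gaussian inequalities*

*JEL-Classification: C44, G11, L94*

## 1. Introduction

When fuel prices can change the merit order, spare capacity has a use even if demand is known and plants never fail. It allows production to move to whichever fuel turns out to be cheap. This can only lower operating costs, but its effect on their variance is unclear, because the fuel mix itself becomes more random.

Portfolio studies of the power sector have examined fuel diversification (Roques et al., 2008), load factors (Gotham et al., 2009) and the distinction between capacity and energy (Delarue et al., 2011). Sunderkötter and Weber (2009) treat the mean-variance peak-load problem for $n$ technologies with a fixed merit order. Under demand uncertainty, Van Mieghem (2007) shows that risk aversion can raise investment in newsvendor networks.

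The closest work is Sunderkötter and Weber (2011), who allow two technologies to change places in the merit order. Their Section 2.5 minimizes variance under the restriction that total capacity equals peak demand. Their Section 2.6 argues that risk aversion favors overcapacity, but the computations with normal costs in their Sections 4.4 and 4.5 show the opposite. They conclude that the most flexible fleet typically does not minimize variance.

We determine how far this restriction and this conclusion extend when costs are jointly normal:

- **Two technologies.** The restriction loses nothing. Efficient overcapacity is $O(1/A)$ as risk aversion $A$ grows, provided the cost difference is random.
- **Three technologies.** Every variance-minimal portfolio may contain overcapacity.
- **Many technologies.** The restriction raises the minimal variance by a factor of at most $(1+o(1))\,n/\ln n$, and this order is attained. To come within a constant factor of the minimal variance, capacity of order $n$ times peak demand is needed in the worst case.

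We know of no earlier bound on this factor in either direction. The tools are standard. Variance bounds by Gaussian integration by parts go back to Cacoullos (1982) and Houdré and Kagan (1995). The use of Ehrhard's (1983) inequality to control convex functions follows Kwapień (1994) and Paouris and Valettas (2018).

Section 2 presents the model and the upper bounds. Section 3 gives the examples and the main result, Proposition 3.3. Section 4 concludes. All proofs are in Appendix B.

## 2. Modelling overcapacity given uncertainty in the merit order

### 2.1. The peak-load problem with $n$ technologies

Let $D:[0,T]\to\mathbb R_+$ be a nonincreasing load duration curve, continuous at $0$, with $D(0)>0$. A *portfolio* is a vector $K\in[0,D(0)]^n$ whose *capacity ratio*

$$\rho(K)=\sum_u K_u/D(0)$$

is at least $1$. It has *overcapacity* if $\rho(K)>1$. Capacity above $D(0)$ in a single technology would never be used.

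Operating costs $\tilde c\sim\mathcal N(\bar c,\Sigma)$ are revealed after investment. Outputs $0\le y_u(t)\le K_u$ with $\sum_u y_u(t)=D(t)$ are then chosen at least cost, that is, in merit order. Ties are broken by index. Put

$$G(x)=\int_0^T\min\{x,D(t)\}\,dt,\qquad Q_E=G(D(0)).$$

The function $G$ is concave, $T$-Lipschitz and strictly increasing on $[0,D(0)]$. If $M_u$ is the capacity ranked ahead of technology $u$, then $u$ produces the energy

$$Q_u=G(M_u+K_u)-G(M_u).\tag{1}$$

With bracketed indices denoting the merit order, total operating costs are

$$C(K)=Q\cdot\tilde c=Q_E\,\tilde c_{(n)}-\sum_{i=1}^{n-1}\big(\tilde c_{(i+1)}-\tilde c_{(i)}\big)\,G\big(K_{(1)}+\dots+K_{(i)}\big).\tag{2}$$

### 2.2. The risk-adjusted problem and the value of overcapacity

Given investment costs $c_{inv}\ge0$ and risk aversion $A\ge0$, an *efficient* portfolio minimizes

$$L(K)=c_{inv}\cdot K+\mathbf E[C(K)]+\tfrac A2\operatorname{Var}[C(K)].$$

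For $n=2$ this is the problem of Sunderkötter and Weber (2011). For $1\le\rho\le n$ let

$$V(\rho)=\min\{\operatorname{Var}[C(K)]:\rho(K)\le\rho\}.$$

These minima exist by (2) and compactness. Thus $V(1)$ is the minimal variance without overcapacity, and $V(n)$ is the unrestricted minimum.

Let $\Gamma(n,\rho)$ be the smallest constant such that

$$V(\rho)\le\Gamma(n,\rho)\,V(n)$$

for all load curves and all normal cost distributions with $n$ technologies. Our main object is $\Gamma(n,1)$.

Some distributional assumption is needed. Take a flat unit load and the costs $\max\{\xi,0\}$ and $\max\{-\xi,0\}$, with $\xi$ standard normal. Then $V(2)=0<V(1)$.

### 2.3. Decomposition of the cost risk

Fix a portfolio $K$ and let $q=\mathbf E[Q]$ be its expected energy mix. The saving from adapting the dispatch to prices is

$$H=q\cdot\tilde c-C(K).$$

**Property 2.1.** *Let $r=\operatorname{rank}\Sigma$. Then $H\ge0$ and*

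$$\operatorname{Var}[C(K)]=q^\top\Sigma q+\operatorname{Var}[H],\qquad \mathbf E[H]^2\le 2r\operatorname{Var}[H].\tag{3}$$

The first relation splits the risk into the Markowitz variance of the expected mix and a dispatch risk. The second says that any expected saving from flexibility brings some dispatch risk with it.

### 2.4. Efficient portfolios in the two-technology case

**Proposition 2.1.** *For $n=2$ we have $V(1)=V(2)$. Suppose further that $\tilde z=\tilde c_2-\tilde c_1$ has positive variance, and put $Y=\tilde z^+-\mathbf P(\tilde z>0)\,\tilde z$. Then no variance-minimal portfolio has overcapacity, and for $A>0$ every efficient portfolio satisfies*

$$\rho(K)\le 1+\frac{\mathbf E[Y]}{A\,Q_E\operatorname{Var}[Y]}.\tag{4}$$

Bound (4) holds even when capacity is free. It explains why overcapacity fades at high risk aversion in the computations of Sunderkötter and Weber (2011).

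### 2.5. Upper bounds for any number of technologies

For a portfolio $K$, define the *derated* portfolio by

$$K'_u=\mathbf E[y_u(0)].$$

Each technology keeps its expected output at peak demand. Hence $K'\le K$ and $\rho(K')=1$.

**Proposition 2.2** (Derating). *For every portfolio $K$,*

$$\operatorname{Var}[C(K')]\le\min\{2r+2,\ 1+\kappa_r^2\}\operatorname{Var}[C(K)],$$

*where, with $\Phi$ the standard normal distribution function,*

$$\kappa_r=1+\inf_{x>0}\frac{\sqrt{2r}+\Phi(-x)^{-1/2}}{x}.$$

*As $r\to\infty$, we have $1+\kappa_r^2\le(1+o(1))\,r/\ln r$.*

The bound depends only on the number $r$ of independent price factors, however many plant types share them. If a fixed fraction of the largest possible capacity ratio is allowed, the loss is bounded independently of both $n$ and $r$.

**Proposition 2.3** (Partial derating). *There is an absolute constant $\beta$ such that $\Gamma(n,n/k)\le(2k)^{\beta k}$ for all real $k\in[1,n]$.*

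## 3. Application: Systems in which overcapacity is variance efficient

### 3.1. Specification of the load duration curve

Both examples use $T=3$, a peak load of $8$ on $[0,1]$ and a base load of $1$ on $(1,3]$. Thus

$$G(x)=\min\{x,8\}+2\min\{x,1\},\qquad Q_E=10.\tag{5}$$

The jump is inessential. Appendix B.7 shows that the results also hold for nearby smooth, strictly decreasing curves. Below, $\xi,\zeta,\eta,\varepsilon_1,\varepsilon_2,\dots$ are independent standard normal variables.

### 3.2. Results I: Three technologies

**Proposition 3.1.** *Take the load (5) and the costs $\tilde c_1=\xi$, $\tilde c_2=-\xi$, $\tilde c_3=\sigma(2+\zeta)$. For all sufficiently large $\sigma$ we have $V(3)<V(1)$.*

The first two technologies hedge each other at peak load. At base load only the cheaper one runs, so the hedge fails. A small standby plant occasionally takes over part of the base load and reduces this exposure. Without overcapacity, that plant would have to run at every peak, whatever its price.

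### 3.3. Results II: A matching lower bound

Let $j\ge2$ and $N\ge2000j$ be integers, and put $n=N+2$. Define $\theta$, $a$ and $\tau$ by

$$\theta=j/N=\Phi(-a),\qquad \tau=\sqrt{1000\ln j}.$$

There are two main technologies and $N$ *reserve* technologies, with costs

$$\tilde c_1=\eta+\xi,\qquad \tilde c_2=\eta-\xi,\qquad \tilde c_{2+i}=-\eta+a\tau(a+\varepsilon_i)\quad(1\le i\le N).\tag{6}$$

**Proposition 3.2.** *In the system (5)–(6):*

*(i) The portfolio $K^\circ=(5/2,\,5/2,\,2/j,\dots,2/j)$ satisfies $\operatorname{Var}[C(K^\circ)]<2\cdot10^6(\ln j)/j$.*

*(ii) Every portfolio with $\rho(K)\le N/(2000j)$ satisfies $\operatorname{Var}[C(K)]>1/16$.*

Each reserve technology is rarely cheap, but about $j$ of them are cheap in a typical scenario. In $K^\circ$ they cover the base load. The main technologies then run only at peak load, where both are fully used, so their mutual order no longer matters. With little overcapacity, the main technologies must either leave a price factor unhedged or compete for the base load.

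**Proposition 3.3** (Main result). *There are absolute constants $\alpha,\beta>0$ such that, for $n\ge2$,*

$$\alpha\,\frac{n}{\ln n}\le\Gamma(n,1)\le(1+o(1))\frac n{\ln n},$$

*and, for $1\le k\le n$,*

$$\alpha\,\frac{k}{\ln(2k)}\le\Gamma(n,n/k)\le(2k)^{\beta k}.$$

*In particular, a sequence $\Gamma(n,\rho_n)$ is bounded if and only if $\inf_n\rho_n/n>0$.*

### 3.4. Results III: Overcapacity caused by risk aversion

**Proposition 3.4.** *There is an absolute constant $\gamma>0$ such that, for every large $n$, some system with $n$ technologies, jointly normal and positively correlated costs, and positive investment costs has the following properties. For $A=0$, every efficient portfolio has $\rho(K)=1$. For all sufficiently large $A$, every efficient portfolio has $\rho(K)\ge\gamma n$.*

Since $\rho(K)\le n$ always holds, this order cannot be improved.

## 4. Concluding remarks

Under normal costs, excluding overcapacity from variance minimization is always harmless for two technologies, but not for three. With $n$ technologies, the worst-case loss is a factor of order $n/\ln n$. Spare capacity reduces risk in the examples by moving other plants to a part of the load curve where their order does not affect their output.

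The lower bounds are worst-case statements with large, unoptimized constants, and they give no estimate for an actual market. The large variance ratio is obtained with negatively correlated costs. With positive correlations we have shown only that large overcapacity can be required. The exact growth of $\Gamma(n,n/k)$ for intermediate $k$ remains open.

## Appendix A. Symbols and model notation

| Symbol | Meaning |
|---|---|
| $D(t)$, $Q_E$ | Load at time $t$, total energy demand |
| $G(x)$ | Energy served by the first $x$ units of capacity |
| $K$, $K'$, $\rho(K)$ | Portfolio, derated portfolio, capacity ratio |
| $Q$, $q$ | Realized and expected energy mix |
| $C(K)$, $H$ | Operating costs, saving from flexible dispatch |
| $\bar c$, $\Sigma$, $r$ | Mean costs, covariance matrix, its rank |
| $\operatorname{sd}$, $\Vert\cdot\Vert_2$ | Standard deviation, $L^2$ norm |

## Appendix B. Mathematical Appendix

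We use the following known facts. Here $g$ is a standard normal vector.

- **Integration by parts.** $\mathbf E[g_if(g)]=\mathbf E[\partial_if(g)]$ if $f$ is locally Lipschitz and $f,\nabla f$ grow at most polynomially.
- **Efron–Stein and Poincaré inequalities** (Boucheron et al., 2013, Chapter 3). For Lipschitz $f$, we have $\operatorname{Var}[f]\le\sum_i\mathbf E[\operatorname{Var}_i f]$ and $\operatorname{Var}_if\le\mathbf E_i[(\partial_if)^2]$. The subscript denotes integration over $g_i$ alone.
- **Ehrhard's inequality** (Ehrhard, 1983). Let convex sets $S_1,S_2$ have standard Gaussian measures at least $\Phi(x_1),\Phi(x_2)$, and let $0<\lambda<1$. Then $\lambda S_1+(1-\lambda)S_2$ has measure at least $\Phi(\lambda x_1+(1-\lambda)x_2)$.
- **Normal tails.** The function $\ln\Phi$ is concave, and $x\le(\ln\Phi)'(-x)\le x+1/x$ for $x>0$.

The last fact gives, for $x<0$ and standard normal $Z$,

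$$\mathbf E\big[((x-Z)^+)^2\big]=\int_0^\infty2t\,\Phi(x-t)\,dt\le\Phi(x)\int_0^\infty 2te^{-|x|t}dt=\frac{2\Phi(x)}{x^2}.\tag{B.1}$$

### Appendix B.1. Decomposition of the cost risk

*Proof of Property 2.1.* Write $\tilde c=\bar c+Bg$, with $g$ standard normal in $\mathbb R^r$. Each fixed ordering $\pi$ of the technologies gives a feasible energy vector $Q^\pi$, and $C(K)=\min_\pi Q^\pi\cdot\tilde c$. So $C(K)$ is a concave Lipschitz function of $g$, with gradient $B^\top Q$ almost everywhere. Since $q$ is a convex combination of the $Q^\pi$, we have $H\ge0$.

The gradient $\nabla H=B^\top(q-Q)$ has mean zero, so $\mathbf E[gH]=0$. Thus $H$ is uncorrelated with $q\cdot\tilde c$, which proves the first relation.

Next, $H=(q-Q)\cdot\bar c+g\cdot\nabla H$ almost everywhere, and the first term has mean zero. Integration by parts applied to $g_iH$ gives

$$\mathbf E[H]=\mathbf E[g\cdot\nabla H]=\mathbf E[(|g|^2-r)H]=\operatorname{Cov}[|g|^2,H].$$

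As $\operatorname{Var}[|g|^2]=2r$, the Cauchy–Schwarz inequality gives the second relation. ∎

### Appendix B.2. The two-technology case

*Proof of Proposition 2.1.* If $\tilde z$ is constant, the dispatch is deterministic and $C(K')=C(K)$. Otherwise $p=\mathbf P(\tilde z>0)$ lies in $(0,1)$. Put $\Delta=G(K_1)+G(K_2)-Q_E$. By (1),

$$Q_1=Q_E-G(K_2)+\Delta\mathbf 1_{\tilde z>0}\quad\text{a.s.},\qquad q_1=pG(K_1)+(1-p)(Q_E-G(K_2)).$$

Hence $H=(Q_1-q_1)\tilde z=\Delta Y$, and by (3),

$$\mathbf E[C]=q\cdot\bar c-\Delta\mathbf E[Y],\qquad\operatorname{Var}[C]=q^\top\Sigma q+\Delta^2\operatorname{Var}[Y].\tag{B.2}$$

Here $\mathbf E[Y]>0$ and $\operatorname{Var}[Y]>0$. Concavity of $G$ and $K_u\le D(0)$ give

$$\Delta\ge G(K_1+K_2-D(0))\ge(\rho(K)-1)Q_E\ge0.\tag{B.3}$$

Suppose $\rho(K)>1$. Lower $G(K_1)$ at rate $1-p$ and $G(K_2)$ at rate $p$. Both capacities stay positive while $\rho>1$, so we can continue until $\rho=1$. Along this path $q$ is constant and $\Delta$ falls at unit rate. By (B.2) the variance falls strictly, which proves the claims about variance.

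Investment costs do not rise along the path. The remaining part of $L$ initially changes at rate $\mathbf E[Y]-A\Delta\operatorname{Var}[Y]$. This rate must be nonnegative if $K$ is efficient, and then (B.3) gives (4). ∎

### Appendix B.3. Derating

Fix $K$, and write $m=\mathbf E[H]$ and $s=\operatorname{sd}[H]$. For any $K''$ with $K'\le K''\le K$, put

$$F=q\cdot\tilde c-C(K''),$$

where $q$ is still the expected mix of $K$. Then $F$ is convex in $g$.

Merit-order outputs satisfy $y_u(t)\le y_u(0)$. So the deterministic schedule $\mathbf E[y(t)]$ is feasible for $K'$, and hence for $K''$. Its cost is $q\cdot\tilde c$. Also $C(K'')\ge C(K)$. Therefore

$$0\le F\le H.\tag{B.4}$$

If $s=0$, then $H=0$ by (3) and $C(K'')=C(K)$. So assume $s>0$. The triangle inequality, Cauchy–Schwarz and (3) show that

$$\operatorname{sd}[F]\le\kappa s\quad\Longrightarrow\quad\operatorname{Var}[C(K'')]\le\Big(\sqrt{q^\top\Sigma q}+\kappa s\Big)^2\le(1+\kappa^2)\operatorname{Var}[C(K)].\tag{B.5}$$

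**Lemma B.1.** *Let $\psi(x)=\min\{t:\mathbf P(F\le t)\ge\Phi(x)\}$. For $x_1<x_2$ put $b=m+s\,\Phi(-x_2)^{-1/2}$. Then*

$$\operatorname{sd}[F]\le s+\sqrt{1+x_1^2}\;\frac{b-\psi(x_1)}{x_2-x_1}.$$

*Proof.* The function $\psi$ is nondecreasing, and $\psi(Z)$ has the law of $F$. Ehrhard's inequality, applied to the convex sublevel sets of $F$, shows that $\psi$ is convex.

By (B.4), $\Vert(\psi(Z)-m)^+\Vert_2\le\Vert(H-m)^+\Vert_2\le s$. Restricting to the event $Z\ge x_2$ gives $\psi(x_2)\le b$.

Let $\hat\psi=\min\{\psi,b\}$ and $\lambda=(b-\psi(x_1))/(x_2-x_1)$. We claim that

$$|\hat\psi(x)-\hat\psi(x_1)|\le\lambda|x-x_1|\quad\text{for all }x.$$

For $x\le x_2$ we have $\hat\psi=\psi$. By monotonicity and convexity, the chord between $x$ and $x_1$ then has slope in $[0,\lambda]$. For $x>x_2$ the left side is at most $b-\psi(x_1)\le\lambda(x-x_1)$.

Hence $\operatorname{sd}[\hat\psi(Z)]\le\lambda\sqrt{1+x_1^2}$. The remainder $(\psi(Z)-b)^+$ has $L^2$ norm at most $s$. ∎

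*Proof of Proposition 2.2.* Take $K''=K'$. By (B.4) and (3), $\operatorname{sd}[F]\le\Vert H\Vert_2\le\sqrt{2r+1}\,s$. Lemma B.1 with $x_1=0$, together with $\psi(0)\ge0$ and $m\le\sqrt{2r}\,s$, gives $\operatorname{sd}[F]\le\kappa_rs$. Now apply (B.5).

For large $r$, choose $x$ with $\Phi(-x)=(\ln r)/r$. Then $x\sim\sqrt{2\ln r}$ and $\Phi(-x)^{-1/2}=o(\sqrt r)$. So $\kappa_r\le(1+o(1))\sqrt{r/\ln r}$. ∎

*Proof of Proposition 2.3.* Normalize $D(0)=1$, and put $\rho=n/k$, $\ell=\lceil4k\rceil$ and $J=\lceil4k\ell\rceil$. If $\rho<2(\ell+1)$, then $n=O(k^2)$ and Proposition 2.2 suffices. So let $\rho\ge2(\ell+1)$.

Call $u$ *large* if $K_u>1/(4k)$, and *small* otherwise. The small technologies have total capacity at most $\rho/4$. In any scenario at most $\ell$ large technologies produce, because all but the last of them are fully used at peak load.

Partition the technologies into $J$ groups, possibly empty, each of size at most $n/J+1$. By the pigeonhole principle, some fixed $\ell$ groups contain all producing large technologies with probability at least $p=J^{-\ell}$. Set $K''_u=K_u$ if $u$ is small or belongs to these groups, and $K''_u=K'_u$ otherwise. Then

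$$\rho(K'')\le\rho/4+\ell(n/J+1)+1\le\rho.$$

With probability at least $p$, the dispatch of $K$ is feasible for $K''$, and so $F=H$. Chebyshev's inequality for $H$ then gives

$$\mathbf P\big(F\ge m-s\sqrt{2/p}\big)\ge p/2.$$

Choose $x_1$ with $\Phi(-x_1)=p/4$, and let $x_2=x_1+1$. Then $\psi(x_1)\ge m-s\sqrt{2/p}$, and Lemma B.1 yields

$$\operatorname{sd}[F]\le s\Big(1+\sqrt{1+x_1^2}\,\big(\Phi(-x_1-1)^{-1/2}+\sqrt{2/p}\big)\Big)\le p^{-O(1)}s.$$

The last step uses $x_1^2\le2\ln(2/p)$ and $\Phi(-x_1-1)\ge\Phi'(x_1+2)$. Since $\ln(1/p)=O(k\ln(2k))$, the claim follows from (B.5). ∎

### Appendix B.4. The three-technology example

*Proof of Proposition 3.1.* Put $\theta=\Phi(-2)<0.023$ and $v=\operatorname{Var}[|\xi|]=1-2/\pi$. Let $\sigma\ge2$.

*Portfolios without overcapacity.* Let $K_1+K_2+K_3=8$ and write $x=K_3$. All plants run fully at peak load, so $Q_u\ge K_u$. The variables $\zeta$, $\xi$ and $|\xi|$ are uncorrelated. Bessel's inequality and integration by parts give

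$$\operatorname{Var}[C]\ge\sigma^2q_3^2+(q_1-q_2)^2+\operatorname{Cov}[C,|\xi|]^2/v.$$

If $x>1$, the first term exceeds $4v$. If $x\le1$ and $K_1<1$, then $Q_1<3$ and $Q_2>6$, so the second term exceeds $4v$. The case $K_2<1$ is symmetric.

In the remaining case $x\le1$ and $K_1,K_2\ge1$, and

$$C=K\cdot\tilde c-2|\xi|-2x(-|\xi|-\tilde c_3)^+.$$

The function $t\mapsto\mathbf E[(-t-\tilde c_3)^+]$ is $\theta$-Lipschitz for $t\ge0$. Hence $\operatorname{Cov}[C,|\xi|]\le-2v(1-\theta x)$, and $\operatorname{Var}[C]\ge\sigma^2x^2+4v(1-2\theta x)$. Minimizing over $x$ gives

$$V(1)\ge4v-16\theta^2v^2/\sigma^2.$$

*A standby portfolio.* For $K=(4,4,x)$ with $x\le1$, we have $C=-2|\xi|-xS$, where

$$S=(|\xi|-\tilde c_3)^++2(-|\xi|-\tilde c_3)^+.$$

Thus $\operatorname{Var}[C]=4v+4x\operatorname{Cov}[|\xi|,S]+x^2\operatorname{Var}[S]$.

The derivative of $\mathbf E[S\mid|\xi|=t]$ is $\Phi(-2+t/\sigma)-2\Phi(-2-t/\sigma)$. It is bounded and tends to $-\theta$ as $\sigma\to\infty$, so $\operatorname{Cov}[|\xi|,S]\to-\theta v$. Also $S/\sigma\to3(-2-\zeta)^+$ in $L^2$. By (B.1), $\lim\operatorname{Var}[S]/\sigma^2\le9\theta/2<1/8$.

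Taking $x=16\theta v/\sigma^2$, we obtain $V(3)\le4v-32\theta^2v^2/\sigma^2<V(1)$ for large $\sigma$. ∎

### Appendix B.5. The example with many technologies

*Proof of Proposition 3.2.* Since $\theta\le1/2000$, we have $a>1$. The normal tail facts give

$$\Phi(-a+t/a)\le\theta e^{2t}\quad(t\ge0),\qquad\Phi(-a-t/a)\ge\theta e^{-3t}\quad(0\le t\le1),\tag{B.6}$$

$$\Phi(-a/2)\ge\theta e^{3a^2/8}\ge a^2\theta.\tag{B.7}$$

Reserve technology $i$ is cheaper than main technology 1 or 2, respectively, exactly when

$$\varepsilon_i<-a+\frac{2\eta\pm\xi}{a\tau}.\tag{B.8}$$

Put $W=2|\eta|+|\xi|$. This is the maximum of four centered normal variables of variance $5$, so

$$\mathbf P(W>\tau/10)\le2e^{-\tau^2/1000}=2/j,\qquad\mathbf E[e^{4W/\tau}]\le4e^{40/\tau^2}<2.1^2.\tag{B.9}$$

For every portfolio we have, almost everywhere,

$$\partial_\eta C=2(Q_1+Q_2)-10,\qquad\partial_\xi C=Q_1-Q_2,\qquad\partial_{\varepsilon_i}C=a\tau Q_{2+i}.\tag{B.10}$$

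**Part (i).** We bound the terms of the Efron–Stein sum for $K^\circ$.

*a) The common factors.* Let $N_\pm$ count the indices $i$ with $\varepsilon_i<-a\pm1/(10a)$. These counts are binomial. By (B.6), $0.74j\le\mathbf E[N_-]\le j$ and $\mathbf E[N_+]\le1.23j$. Chebyshev's inequality gives

$$\mathbf P(N_-<j/2)\le18/j,\qquad\mathbf P(N_+>3j/2)\le17/j.$$

So, with probability at least $1-37/j$, we have $W\le\tau/10$, $N_-\ge j/2$ and $N_+\le3j/2$.

On this event, by (B.8), the reserve capacity ahead of each main technology lies in $[1,3]$. Both main technologies are then idle at base load. Since $3+5=8$, both are fully used at peak load. Thus $Q_1=Q_2=5/2$ and $\partial_\eta C=\partial_\xi C=0$.

These two derivatives never exceed $10$ in absolute value. By Poincaré's inequality, $\eta$ and $\xi$ together contribute at most $7400/j$.

*b) The individual factors.* Let $e_i$ be the $4j$-th smallest of the variables $\varepsilon_h$ with $h\ne i$. If $\varepsilon_i>e_i$, capacity at least $8$ is ranked ahead of reserve technology $i$, so it is idle. Its energy never exceeds $6/j$. Hence

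$$0\le\partial_{\varepsilon_i}C\le\Lambda\,\mathbf 1_{\varepsilon_i\le e_i},\qquad\Lambda=6a\tau/j.$$

If $e_i\le-a/2$, compare $C$ with its value at $\varepsilon_i=e_i$. Then (B.1) gives $\operatorname{Var}_{\varepsilon_i}C\le8\Lambda^2\Phi(e_i)/a^2$. If $e_i>-a/2$, Poincaré's inequality and (B.7) give

$$\operatorname{Var}_{\varepsilon_i}C\le\Lambda^2\Phi(e_i)\le\Lambda^2\Phi(e_i)^2/(a^2\theta).$$

The variable $\Phi(e_i)$ is the $4j$-th order statistic of $N-1$ independent uniform variables. Therefore

$$\mathbf E[\Phi(e_i)]=4\theta,\qquad\mathbf E[\Phi(e_i)^2]=\frac{4j(4j+1)}{N(N+1)}\le20\theta^2.$$

The individual factors thus contribute at most $52N\theta\Lambda^2/a^2=1872\tau^2/j$. Altogether,

$$\operatorname{Var}[C(K^\circ)]\le\frac{7400+1872\tau^2}{j}<\frac{2\cdot10^6\ln j}{j}.$$

**Part (ii).** Let $K$ be any portfolio with $\rho(K)\theta\le1/2000$. The variables $\eta$, $\xi$ and $(\xi^2-1)/\sqrt2$ are centered and orthonormal. Bessel's inequality, integration by parts and (B.10) give $\operatorname{Var}[C]\ge b_1^2+b_2^2+b_3^2$, where

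$$b_1=\mathbf E[2(Q_1+Q_2)-10],\qquad b_2=\mathbf E[Q_1-Q_2],\qquad b_3=\mathbf E[\xi(Q_1-Q_2)]/\sqrt2.$$

For $u=1,2$, define $Q_u^0$ by (1) with all reserve capacity omitted from $M_u$. Define $b_1^0,b_2^0,b_3^0$ from $Q^0$ in the same way. With $\Delta=G(K_1)+G(K_2)-G(K_1+K_2)$, we have almost surely

$$Q_1^0+Q_2^0=G(K_1+K_2),\qquad Q_1^0-Q_2^0=G(K_1)-G(K_2)-\Delta\operatorname{sign}\xi.$$

Consequently,

$$b_1^0=2G(K_1+K_2)-10,\qquad b_2^0=G(K_1)-G(K_2),\qquad b_3^0=-\Delta/\sqrt\pi.$$

At least one of these has absolute value at least $1/2$. Indeed, suppose that the first two do not. By (5), $2.75<K_1+K_2<3.25$ and $|K_1-K_2|<1/2$. Then $K_1,K_2>1$, so $\Delta=2$ and $|b_3^0|>1$.

It remains to compare $b_i$ with $b_i^0$. Let $X$ be the reserve capacity ranked ahead of the dearer main technology. By (B.6) and (B.8),

$$\mathbf E[X\mid\eta,\xi]\le8\rho(K)\,\theta\,e^{2W/\tau}.$$

The slopes of $G$ lie in $[0,3]$, so $|Q_u-Q_u^0|\le3X$. Cauchy–Schwarz and (B.9) now give, for $i=1,2,3$,

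$$|b_i-b_i^0|\le12\,\mathbf E[(1+|\xi|)X]\le96\,\rho(K)\,\theta\cdot2\cdot2.1<1/4.$$

Hence some $|b_i|$ exceeds $1/4$, and $\operatorname{Var}[C]>1/16$. ∎

### Appendix B.6. The main result and the role of risk aversion

*Proof of Proposition 3.3.* The upper bounds follow from Propositions 2.2 and 2.3, since $r\le n$ and $\kappa_r$ is nondecreasing in $r$.

For $k\ge10^4$, take $N=n-2$ and $j=\lfloor Nk/(2000n)\rfloor$. Then $2\le k/4000\le j\le k$ and $1\le n/k\le N/(2000j)$. Proposition 3.2 gives

$$\Gamma(n,n/k)\ge\frac{j}{32\cdot10^6\ln j},$$

which is at least a constant times $k/\ln(2k)$. For $k<10^4$, use $\Gamma\ge1$. The choice $k=n$ gives the lower bound on $\Gamma(n,1)$. ∎

*Proof of Proposition 3.4.* Fix $j\ge2$ with $2\cdot10^6(\ln j)/j<1/32$, and take the system (5)–(6) with $N=n-2\ge2000j$.

Add one independent normal variable to all operating costs. This leaves the dispatch unchanged and shifts the mean and variance of $C(K)$ by amounts that do not depend on $K$. So it does not change the efficient portfolios. If its variance is large, all correlations become positive. We may therefore argue in the original system.

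Choose $c_{inv,u}>3\,\mathbf E[\tilde c_{(n)}-\tilde c_{(1)}]$ for all $u$. By (2), removing capacity $\delta$ raises expected operating costs by at most $3\delta\,\mathbf E[\tilde c_{(n)}-\tilde c_{(1)}]$, as long as $\rho\ge1$. So no efficient portfolio has overcapacity when $A=0$.

By Proposition 3.2, every portfolio with $\rho(K)\le(n-2)/(2000j)$ has a variance that exceeds that of $K^\circ$ by more than $1/32$. Investment costs and expected operating costs are bounded over all portfolios. Hence none of these portfolios is efficient for large $A$, and we may take $\gamma=1/(4000j)$. ∎

### Appendix B.7. Smooth load curves

Approximate the load in Section 3.1 in $L^1$ by a smooth, strictly decreasing $\hat D$ with $\hat D(0)=8$. Then $\sup|G-\hat G|\le\Vert D-\hat D\Vert_1$. By (2), operating costs change by at most $3\Vert D-\hat D\Vert_1\max_u|\tilde c_u|$ for every $K$.

For a fixed cost distribution, the variances therefore converge uniformly over the compact set of portfolios. The strict inequalities in Propositions 3.1 and 3.2 persist for close approximations, and so do their consequences.
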